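# Auditing Multi-Group Guarantees for Clusterable Subpopulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the subgroups of a population are the components of an unknown Gaussian mixture. Dai, Haghtalab and Zhao showed that predictions can be made $\varepsilon$-calibrated on every subgroup after about $\varepsilon^{-2}$ observations, although locating $k$ subgroups can take $\varepsilon^{-(4k-2)}$. But how hard is it to *check* that a given predictor is calibrated on these subgroups? We answer this question for mixtures with a known common covariance, with no conditions on the means or weights. Likelihood calibration error can be audited in dimension $d$ with $\widetilde O(dk^5\varepsilon^{-8})$ samples. The exponent $8$ is optimal, already for $\log^2(1/\varepsilon)$ subgroups on the real line. For fixed $k$ and $d$, distinguishing error at most $\tau$ from error at least $\varepsilon$ takes $\widetilde\Theta\big(\varepsilon^{-4}(1+\tau/\varepsilon^2)^{4k-6}\big)$ samples, which reaches the cost of clustering when $\tau$ is proportional to $\varepsilon$. Polynomial auditing becomes impossible once two different covariances are allowed, and discriminant calibration error cannot be audited with any finite sample.

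## 1 Introduction

A per-subgroup performance guarantee is often examined by someone other than the person who trained the predictor. A regulator or a customer receives a finished model and must decide from fresh data whether it serves every subgroup well. When subgroup labels are available, this amounts to estimating a few averages.

What if the subgroups themselves must be inferred? Dai, Haghtalab and Zhao (2024) define subgroups as the components of a mixture model for the features. They show that a learner can be calibrated on these components without finding them, by being calibrated on every candidate clustering at once.

An auditor cannot use this strategy. A predictor may be perfectly calibrated on the true subgroups and badly calibrated on some hypothetical one, so checking every candidate rejects predictors that meet the requirement. The auditor must learn something about which subgroups exist. We ask how much.

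### 1.1 Auditing subpopulations that cannot be recovered

A natural procedure is to fit a mixture and audit the fitted components. There is good reason to distrust it. Without separation, two mixtures with very different components can have densities that are exponentially close in $k$ (Moitra and Valiant, 2010). With polynomially many samples, the fitted subgroups may simply be wrong.

We show that the audit nevertheless reaches the right verdict if it aggregates the subgroup errors suitably. The weighted sum of squared subgroup biases equals the expected product of the residuals of two *peers*, meaning two individuals drawn independently from the same random subgroup. We never observe peers. However, their joint law is determined to polynomial accuracy by the law of a single individual, even when the components are not.

### 1.2 Our approach

We study tests that accept when the per-subgroup calibration error is at most a tolerance $\tau$ and reject when it is at least $\varepsilon$.

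**1) A polynomial audit with an optimal exponent.** For $\tau\le\varepsilon^2/(100k)$, we audit likelihood calibration error with $\widetilde O(d\min\{k^5\varepsilon^{-8},C^k\varepsilon^{-4}\})$ samples, of which only $O(k/\varepsilon^2)$ need outcomes. Both exponents are optimal. The change from $4$ to $8$ occurs when $k$ is of order $\log(1/\varepsilon)$.

**2) The exact price of tolerance.** For fixed $k$ and $d$, we determine the sample complexity up to logarithms for all tolerances up to a constant multiple of $\varepsilon$. For $0<\alpha<1$, tolerance $\varepsilon^{2-\alpha}$ costs $\varepsilon^{-4-\alpha(4k-6)}$ samples. Thus $\varepsilon^2$ is the largest tolerance, as a power of $\varepsilon$, that permits an exponent independent of $k$.

**3) The limits of auditability.** Among Gaussian models specified by a set of allowed covariances, polynomial auditing is possible exactly when that set has one element. Discriminant error, which assigns each individual to their most likely subgroup, cannot be audited even in that case.

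### 1.3 Related work

**Multi-group guarantees and audits.** The model and both error measures are due to Dai et al. (2024), who build on multicalibration (Hébert-Johnson et al., 2018). Collina et al. (2026) give sharp sample bounds for learning multicalibrated predictors. Kearns et al. (2018) study audits over a class of groups specified in advance. Audits for unobserved groups typically use auxiliary data or a supplied membership score (Kallus et al., 2022; Kurbucz, 2026). We know of no earlier sample bounds for testing calibration on the components of an unknown mixture. Canonne et al. (2022) study the cost of tolerance in testing discrete distributions.

**Mixture estimation.** For fixed $k$ and $d$ and bounded means, estimating the mixing measure to Wasserstein error $\varepsilon$ takes $\Theta(\varepsilon^{-(4k-2)})$ samples (Heinrich and Kahn, 2018; Wu and Yang, 2020; Doss et al., 2023). Our fixed-$k$ analysis borrows moment matching, interpolation and quadrature from this literature. Han et al. (2021) show that smoothed mixing measures in discrete exponential families can be estimated at polynomial rates, which is close in spirit to our result on peers. Jung and Gao (2026) and Lee and Ma (2026) compare different divergences between the same two Gaussian mixtures. We instead compare one draw with several, for unbounded means.

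## 2 Preliminaries

**The generative model.** Let $\phi_\mu$ be the density of $N(\mu,I_d)$, and let $\phi=\phi_0$. A model $f$ has weights $w_1,\dots,w_k\ge0$ summing to one, means $\mu_1,\dots,\mu_k\in\mathbb R^d$, and an arbitrary label rule $\eta(x)=\Pr(y=1\mid x)$ for $y\in\{0,1\}$. Its feature density and membership probabilities are
$$f(x)=\sum_g w_g\phi_{\mu_g}(x),\qquad f(g\mid x)=\frac{w_g\phi_{\mu_g}(x)}{f(x)}.$$
Any known common covariance reduces to this case by a linear change of coordinates.

**Performance on subpopulations.** Fix a predictor $p:\mathbb R^d\to[0,1]$ and a finite partition of $[0,1]$ into buckets $v$. Define the residuals and biases
$$r_v(x)=\mathbf 1[p(x)\in v]\,(p(x)-\eta(x)),\qquad R_v(\mu)=\int r_v\,\phi_\mu .$$
The vectors $r(x)=(r_v(x))_v$ and $R(\mu)=(R_v(\mu))_v$ have Euclidean norm at most one. The population form of the *likelihood calibration error* of Dai et al. is
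$$\mathbf{LCE}_f(p)=\max_{g,v}\big|\mathbb E[f(g\mid x)\,r_v(x)]\big|=\max_{g,v}w_g|R_v(\mu_g)|.$$
The *discriminant calibration error* $\mathbf{DCE}_f(p)$ replaces $f(g\mid x)$ in the expectation by $\mathbf 1[g=\arg\max_jf(j\mid x)]$.

### 2.1 The auditing problem

**Definition 2.1.** A *$(\tau,\varepsilon)$-auditor* knows $d$, $k$ and $p$, and receives i.i.d. pairs $(x,y)$ from an unknown model $f$. With probability at least $2/3$, it must accept if $\mathbf{LCE}_f(p)\le\tau$ and reject if $\mathbf{LCE}_f(p)\ge\varepsilon$. Let $n_{d,k}(\tau,\varepsilon)$ be the least sample size for which such an auditor exists for every $p$.

### 2.2 Additional notation

The density of $m$ peers is
$$f^{(m)}(x_1,\dots,x_m)=\sum_gw_g\prod_{i=1}^m\phi_{\mu_g}(x_i).$$
We write $|\cdot|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $H^2(f_0,f_1)=\int(\sqrt{f_0}-\sqrt{f_1})^2$. The positive constants $c,C$ are absolute unless stated otherwise, and $c_k,C_k$ depend only on $k$. All may change between lines. The notation $\widetilde O$ hides powers of $\log(dk/\varepsilon)$. Appendix A states the standard results we use.

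## 3 A first attempt: Auditing by recovering the subgroups

One could estimate the weights and means accurately and then evaluate the error directly. The cost of the first step has an exponent that grows with $k$. We begin with three settings in which no auditor escapes difficulties of this kind. The proofs are in Appendix B.

**Discriminant error.** When two components nearly coincide, an undetectable change in their weights moves the boundary between their cells by a constant.

**Proposition 3.1.** *For $d=1$ and $k=2$, there is no $(0,1/10)$-auditor for $\mathbf{DCE}$ with a finite sample size.*

**Likelihood error with tolerance.** A positive tolerance permits small subgroups with appreciable bias. These can imitate the moments of large subgroups whose error is unacceptable.

**Proposition 3.2.** *For $k\ge2$ and $\varepsilon\le1/10$, we have $n_{d,k}(0,\varepsilon)\ge c\varepsilon^{-4}$. If $\varepsilon\le c_k$ and $0\le\tau\le c_k\varepsilon$, then*
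$$n_{d,k}(\tau,\varepsilon)\ge c_k\,\varepsilon^{-4}(1+\tau/\varepsilon^2)^{4k-6}.$$

At $\tau=c_k\varepsilon$, this is the clustering rate $\varepsilon^{-(4k-2)}$.

**Beyond a known covariance.** A wide Gaussian is well approximated by a mixture of narrower ones. This obstruction appears for any two distinct covariances, even when neither dominates the other.

**Proposition 3.3.** *Fix $d$ and positive definite matrices $\Sigma_0\ne\Sigma_1$. Suppose the common covariance is only known to lie in $\{\Sigma_0,\Sigma_1\}$. There is $c=c(\Sigma_0,\Sigma_1)>0$ such that, for every integer $q\ge2$ and $k=q^d$, every $(0,c/k)$-auditor needs at least $c\exp(ck^{1/d})$ samples.*

## 4 Improved bounds: A peer-based approach

We now treat likelihood error with a known covariance. Our first theorem shows that the exponent of a small-tolerance audit stops growing at $8$.

**Theorem 4.1.** *Let $k\ge2$, $\varepsilon\le c$, $0\le\tau\le\varepsilon^2/(100k)$ and $\ell=\log(1/\varepsilon)$. Then*
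$$c\max\big\{\varepsilon^{-4},\ \ell^{-19}\varepsilon^{-8+80\ell/k}\big\}\ \le\ n_{d,k}(\tau,\varepsilon)\ \le\ \widetilde O\big(d\min\{C^k\varepsilon^{-4},\ k^5\varepsilon^{-8}\}\big).$$
*In particular, let $\varepsilon\to0$ with $dk=\varepsilon^{-o(1)}$. The sample complexity is $\varepsilon^{-4+o(1)}$ if $k/\ell\to0$, and $\varepsilon^{-8+o(1)}$ if $k/\ell\to\infty$.*

Our second theorem shows that Proposition 3.2 is tight.

**Theorem 4.2.** *Let $k\ge2$, $\varepsilon\le c_k$ and $0\le\tau\le c_k\varepsilon$. With $\Lambda=\varepsilon^{-4}(1+\tau/\varepsilon^2)^{4k-6}$,*
$$c_k\Lambda\ \le\ n_{d,k}(\tau,\varepsilon)\ \le\ \widetilde O(C_k\,d\,\Lambda).$$

Both upper bounds use only $O(k/\varepsilon^2)$ outcomes, and neither depends on the number of buckets.

Section 4.1 replaces the maximum over subgroups by a smooth score. Section 4.2 estimates that score for a fitted mixture. Section 4.3 shows that mixtures with close densities have close scores, and Section 4.4 combines these steps.

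### 4.1 A smooth score as a tool for testing likelihood calibration error

For a scale $A>0$, let $\psi_A(s)=A(\sqrt{A^2+s^2}-A)$ be the pseudo-Huber function, and let $\psi_\infty(s)=s^2/2$. Define
$$S_A(f)=\max_v\Big(\sum_gw_g\,\psi_A(R_v(\mu_g))\Big)^{1/2}.$$

**Fact 4.3.** *Let $A\in[\varepsilon,\infty]$.*

1. *If $\mathbf{LCE}_f(p)\le\tau$, then $S_A(f)^2\le k\min\{A,1\}\,\tau$.*
2. *If $\mathbf{LCE}_f(p)\ge\varepsilon$, then $S_A(f)^2\ge\varepsilon^2/3$.*
3. *The function $\sqrt{\psi_A}$ is $1$-Lipschitz on $\mathbb R$.*

*Proof.* Take $A$ finite, since $A=\infty$ follows by a limit. With $t=\sqrt{A^2+s^2}$, we have $\psi_A(s)=As^2/(t+A)\le\min\{A|s|,s^2/2\}$. Together with $|R_v|\le1$, this gives (1).

The function $\psi_A$ is convex and even, and it vanishes at zero. So if $w\le1$ and $w|s|\ge\varepsilon$, then
$$w\psi_A(s)\ge\psi_A(ws)\ge\psi_A(\varepsilon)\ge\frac{\varepsilon^2}{1+\sqrt2},$$
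which gives (2). For (3), the squared derivative of $\sqrt{\psi_A}$ at $s\ne0$ is $A(t+A)/(4t^2)\le1/2$. ∎

### 4.2 An auditing algorithm for fitted subgroups

> **Algorithm 1 (Fit, then audit).** Parameters: a scale $A$ and an accuracy $\rho\le\varepsilon^2/(8000k)$.
>
> From unlabeled samples, fit a $k$-component identity-covariance mixture $\tilde f$ such that $\|f-\tilde f\|_1\le\rho$ with probability at least $9/10$ (Fact A.2). Denote its weights and means by $\tilde w_g$ and $\tilde\mu_g$.
>
> Draw $n'=\lceil2000k/\varepsilon^2\rceil$ fresh labeled samples and compute
> $$\hat b_{g,v}=\frac1{n'}\sum_{i=1}^{n'}\tilde f(g\mid x_i)\,\mathbf 1[p(x_i)\in v]\,(p(x_i)-y_i),$$
> $$\hat S=\max_v\Big(\sum_g\tilde w_g\,\psi_A\Big(\frac{\hat b_{g,v}}{\tilde w_g+\rho}\Big)\Big)^{1/2}.$$
> Accept if and only if $\hat S\le\varepsilon/3$.

In the analysis we give $\tilde f$ the true label rule $\eta$, so that both models have the same bias function $R$.

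**Lemma 4.4.** *For any fixed $\tilde f$ with $\|f-\tilde f\|_1\le\rho$, we have $|\hat S-S_A(\tilde f)|\le\varepsilon/10$ with probability at least $9/10$.*

*Proof.* Write $\hat b_g=(\hat b_{g,v})_v$ and $R_g=R(\tilde\mu_g)$. Since $\int\tilde f(g\mid x)\,r(x)\tilde f(x)\,dx=\tilde w_gR_g$, we have
$$|\mathbb E\hat b_g-(\tilde w_g+\rho)R_g|\le2\rho .$$
Also,
$$\mathbb E|\hat b_g-\mathbb E\hat b_g|^2\le\frac{\mathbb E_f[\tilde f(g\mid x)]}{n'}\le\frac{\tilde w_g+\rho}{n'}.$$
By Fact 4.3(3) and the triangle inequality in $\ell_2(\tilde w)$,
$$\mathbb E|\hat S-S_A(\tilde f)|^2\le\sum_g\tilde w_g\,\frac{(\tilde w_g+\rho)/n'+4\rho^2}{(\tilde w_g+\rho)^2}\le\frac k{n'}+4k\rho\le\frac{\varepsilon^2}{1000}.$$
Markov's inequality finishes the proof. ∎

### 4.3 Bounding the discrepancy between true and fitted subgroups

Moments of the subgroup biases are expectations over peers:
$$\sum_gw_gR_v(\mu_g)^m=\int r_v(x_1)\cdots r_v(x_m)\,f^{(m)}(x_1,\dots,x_m).\tag{1}$$
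We therefore need the peer densities to be stable.

**Proposition 4.5.** *Let $f,\tilde f$ be $k$-component identity-covariance mixtures in any dimension, with $\|f-\tilde f\|_1\le\rho$. Then*
$$\|f^{(2)}-\tilde f^{(2)}\|_1\le3k\sqrt\rho,\qquad\|f^{(m)}-\tilde f^{(m)}\|_1\le(Cm)^k\rho\quad\text{for all }m\ge1.$$

The average of two peers is a sufficient statistic with half the noise variance. The first inequality is thus an $L^1$ analogue of the classical log-convexity estimate for the backward heat equation.

Set $K=2k$ and write $f-\tilde f=\sum_{j=1}^Kc_j\phi_{\theta_j}$, where $\sum_j|c_j|=2$. Define
$$Q_m=\sum_{i,j}c_ic_j\,e^{-m|\theta_i-\theta_j|^2/4}.$$
We use two lemmas. The first applies a standard comparison from quantum information, between total variation, trace norm and Hilbert–Schmidt norm.

**Lemma 4.6.** $\|f^{(m)}-\tilde f^{(m)}\|_1^2\le KQ_m$.

*Proof.* Let $u_j=(\phi_{\theta_j}^{\otimes m})^{1/2}\in L^2(\mathbb R^{md})$, so that $\langle u_i,u_j\rangle=e^{-m|\theta_i-\theta_j|^2/8}$. The self-adjoint operator $M=\sum_jc_j\langle u_j,\cdot\rangle u_j$ has rank at most $K$ and satisfies $\operatorname{tr}M^2=Q_m$.

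Diagonalize $M$ on the span of the $u_j$, with eigenvalues $\lambda_l$ and orthonormal eigenfunctions $e_l$. The kernels $\sum_jc_ju_j(z)u_j(z')$ and $\sum_l\lambda_le_l(z)e_l(z')$ are continuous and represent the same operator, so they agree everywhere. Setting $z=z'$ gives $f^{(m)}-\tilde f^{(m)}=\sum_l\lambda_le_l^2$. Its $L^1$ norm is at most $\sum_l|\lambda_l|\le\sqrt{KQ_m}$. ∎

The second lemma is a Nikolskii-type inequality. Using shift invariance to bound a point value is familiar from univariate exponential sums (Borwein and Erdélyi, 2000).

**Lemma 4.7.** *Let $W$ be the real span of $K$ functions $z\mapsto e^{\langle\xi_j,z\rangle}$ with $\xi_j\in\mathbb R^d$. Every $F\in W$ satisfies $|F(0)|\le K\int|F|\,\phi$.*

*Proof.* Let $X,Y$ be independent $N(0,I_d/2)$ vectors, and give $W$ the norm $\|F\|=\mathbb E|F(X)|$. Take an Auerbach basis $(b_i)$ (Fact A.3) and set $B=\sum_i|b_i|$. Then $\mathbb EB(Y)\le K$, and $|F(y)|\le B(y)\|F\|$ for all $F\in W$ and all $y$. In particular $B>0$, because $W$ contains a positive function.

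The space $W$ is translation invariant. Applying the pointwise bound to $F(\cdot-y)$ at the point $y$ gives
$$\frac{|F(0)|}{B(y)}\le\mathbb E|F(X-y)|.$$
Now average over $y=Y$. Jensen's inequality gives $\mathbb E[1/B(Y)]\ge1/K$, and $X-Y$ has density $\phi$. ∎

*Proof of Proposition 4.5.* Fix $i$ and apply Lemma 4.7 to
$$F(z)=\frac{(f-\tilde f)(\theta_i+z)}{\phi(z)}=\sum_jc_j\,e^{-|\theta_j-\theta_i|^2/2}\,e^{\langle\theta_j-\theta_i,z\rangle}.$$
This gives $\big|\sum_jc_je^{-|\theta_j-\theta_i|^2/2}\big|\le K\rho$. Multiplying by $|c_i|$ and summing over $i$ yields $Q_2\le2K\rho$. By Lemma 4.6, $\|f^{(2)}-\tilde f^{(2)}\|_1^2\le8k^2\rho$, which proves the first bound.

For the second, let $P(\xi)=\sum_jc_je^{\mathrm i\langle\theta_j,\xi\rangle}$. The Fourier transform of $f-\tilde f$ is $P(\xi)e^{-|\xi|^2/2}$, so $|P(\xi)|\le e^{K/2}\rho$ when $|\xi|\le\sqrt K$. Turán's inequality (Fact A.4), applied along each ray from the origin, extends this to
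$$|P(\xi)|^2\le C^K\max\{1,|\xi|^2/K\}^K\rho^2\qquad\text{for all }\xi.$$
Let $Z$ be a standard Gaussian vector in the span of the $\theta_j$. This span has dimension at most $K$, so $\mathbb E|Z|^{2K}\le(3K)^K$. Hence
$$Q_m=\mathbb E\big|P\big(\sqrt{m/2}\,Z\big)\big|^2\le(Cm)^K\rho^2.$$
Lemma 4.6 completes the proof. ∎

**Proposition 4.8.** *Under the assumptions of Proposition 4.5, for every predictor and label rule,*
$$|S_\infty(f)^2-S_\infty(\tilde f)^2|\le\min\{\tfrac32k\sqrt\rho,\ C^k\rho\},$$
$$|S_A(f)^2-S_A(\tilde f)^2|\le C_kA^{3-2k}\rho\qquad(0<A\le1).$$

*Proof.* The first bound follows from (1) with $m=2$, Proposition 4.5 and $|r_v|\le1$.

For the second, fix $v$ and consider the signed measure $\nu=\sum_jc_j\delta_{R_v(\theta_j)}$. It suffices to bound $|\int\psi_A\,d\nu|$. The measure $\nu$ has total mass zero and is supported on distinct points $s_1,\dots,s_L\in[-1,1]$, with $L\le2k$. By (1) and Proposition 4.5, its moments of order at most $2k-1$ are at most $C_k\rho$ in absolute value.

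On the support of $\nu$, Newton's interpolation formula gives
$$\psi_A(s)=\sum_{j=0}^{L-1}\psi_A[s_1,\dots,s_{j+1}]\prod_{i\le j}(s-s_i).$$
The term $j=0$ integrates to zero. We have $\psi_A(s)=A^2\psi_1(s/A)$, and every derivative of $\psi_1$ of order $j\ge1$ is bounded. By Fact A.5, the $j$th divided difference is therefore at most $C_kA^{2-j}\le C_kA^{3-2k}$ in absolute value. The coefficients of the $j$th product have absolute sum at most $2^j$. Integrating term by term proves the claim. ∎

### 4.4 Concrete bounds for Gaussian mixtures

*Proof of Theorems 4.1 and 4.2.* The lower bounds are Propositions 3.2 and C.1, together with the fact that $n_{d,k}(\tau,\varepsilon)$ is nondecreasing in $\tau$.

For the upper bounds, run Algorithm 1 with the following parameters.

- If $\tau\le\varepsilon^2/(100k)$, take $A=\infty$ and $\rho=c\max\{\varepsilon^4/k^2,\ C^{-k}\varepsilon^2\}$.
- If $\varepsilon^2/(100k)<\tau\le\varepsilon/(100k)$, take $A=\varepsilon^2/(100k\tau)\in[\varepsilon,1]$ and $\rho=c_k\varepsilon^2A^{2k-3}$.

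Choose the constants so that $\rho\le\varepsilon^2/(8000k)$ and the relevant bound in Proposition 4.8 is at most $\varepsilon^2/100$. When the fit succeeds, it follows that $|S_A(f)-S_A(\tilde f)|\le\varepsilon/10$. By Lemma 4.4, with probability at least $4/5$,
$$|\hat S-S_A(f)|\le\varepsilon/5.$$

On this event, apply Fact 4.3. If $\mathbf{LCE}_f(p)\le\tau$, then $S_A(f)\le\varepsilon/10$, so $\hat S\le0.3\,\varepsilon$ and the algorithm accepts. If $\mathbf{LCE}_f(p)\ge\varepsilon$, then $\hat S\ge\varepsilon/\sqrt3-\varepsilon/5>\varepsilon/3$ and the algorithm rejects.

The sample size is $\widetilde O(dk/\rho^2)+O(k/\varepsilon^2)$. Substituting the two choices of $\rho$ gives the stated bounds. ∎

**Remark 4.9.** The price of tolerance comes from small subgroups. If every true weight is at least $w_{\min}$, then $\mathbf{LCE}_f(p)\le\tau$ implies $S_\infty(f)^2\le k\tau^2/(2w_{\min})$. The upper bound of Theorem 4.1 then holds for all $\tau\le\varepsilon\sqrt{w_{\min}/(50k)}$.

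**A gap between recovering subgroups and using fitted ones.** The same estimates apply to the cluster-then-predict strategy considered by Dai et al.

**Corollary 4.10.** *Under the assumptions of Proposition 4.5, every predictor $p$ satisfies*
$$\mathbf{LCE}_f(p)^2\le k\,\mathbf{LCE}_{\tilde f}(p)+3k\sqrt\rho .$$

*Proof.* We have $\mathbf{LCE}_f(p)^2\le2S_\infty(f)^2$ and $2S_\infty(\tilde f)^2\le k\,\mathbf{LCE}_{\tilde f}(p)$. Apply Proposition 4.8. ∎

The predictor here may itself be trained using $\tilde f$. Calibrating on the components of any sufficiently accurate fit therefore calibrates on the true components, and the required accuracy is polynomial in $\varepsilon/k$ without separation.

## 5 Discussion

For subgroups defined by a Gaussian location mixture, enforcing calibration, auditing it and recovering the subgroups are three different statistical tasks. Their costs as functions of $\varepsilon$, up to logarithms, are as follows.

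| Task | Samples |
|---|---|
| Enforce average online calibration error $\varepsilon$ (Dai et al.) | $\varepsilon^{-2}$ |
| Audit with small tolerance, fixed $k$ | $\varepsilon^{-4}$ |
| Audit with small tolerance and polynomial dependence on $k$ | $\varepsilon^{-8}$ |
| Audit with tolerance $c_k\varepsilon$, or recover the subgroups, fixed $k$ | $\varepsilon^{-(4k-2)}$ |

The results also give a reason to prefer likelihood error as a standard. Dai et al. enforce likelihood and discriminant error at nearly the same rate, but only likelihood error can be checked by a third party without separation.

Some questions remain open. We have not determined the exponent when $k$ is a constant multiple of $\log(1/\varepsilon)$, and we do not claim that the factor $dk^5$ is optimal. Our bounds concern samples: the audit is efficient once the mixture is fitted, but we give no efficient fitting procedure.

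## References

- H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM*, 2020.
- P. Borwein and T. Erdélyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.*, 2000.
- C. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.
- N. Collina, J. Lu, G. Noarov and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.
- J. Dai, N. Haghtalab and E. Zhao. Learning with multi-group guarantees for clusterable subpopulations. arXiv:2410.14588, 2024.
- N. Doss, Y. Wu, P. Yang and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 2023.
- F. Han, Z. Miao and Y. Shen. Nonparametric mixture MLEs under Gaussian-smoothed optimal transport distance. arXiv:2112.02421, 2021.
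- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 2018.
- J. Jung and C. Gao. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202, 2026.
- N. Kallus, X. Mao and A. Zhou. Assessing algorithmic fairness with unobserved protected class using data combination. *Management Science*, 2022.
- M. Kearns, S. Neel, A. Roth and Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. *ICML*, 2018.
- M. Kurbucz. Identification of latent group effects under conditional calibration. arXiv:2604.08798, 2026.
- J. Lee and C. Ma. Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures. arXiv:2610.25070, 2026.
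- A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.
- F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 1993.
- Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

## A Facts, references, and restatements

**Fact A.1 (Le Cam).** Distinguishing two models with a common label rule and feature densities $f_0,f_1$, with success probability $2/3$ under each, needs at least $1/(9H^2(f_0,f_1))$ samples. Also, $H^2(f_0,f_1)\le\int(f_0-f_1)^2/(f_0+f_1)$, and $H^2$ is subadditive over products.

**Fact A.2 (Ashtiani et al., 2020).** Mixtures of $k$ axis-aligned Gaussians in $\mathbb R^d$ can be learned to $L^1$ error $\rho$ with probability $9/10$ from $(dk/\rho^2)\operatorname{polylog}(dk/\rho)$ samples.

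To obtain the fit required by Algorithm 1, learn to error $\rho/3$. Then choose a $k$-component identity-covariance mixture whose distance to the estimate is within $\rho/3$ of the infimum.

**Fact A.3 (Auerbach).** Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

**Fact A.4 (Turán; see Nazarov, 1993).** Let $P(s)=\sum_{j=1}^Kc_je^{\mathrm ia_js}$ with real $a_j$. For intervals $J\subseteq I$, we have $\sup_I|P|\le(C|I|/|J|)^{K-1}\sup_J|P|$.

**Fact A.5 (Divided differences).** For distinct reals $z_1,\dots,z_{j+1}$ and smooth $F$, there is a point $\zeta$ in their convex hull such that
$$F[z_1,\dots,z_{j+1}]=\sum_i\frac{F(z_i)}{\prod_{l\ne i}(z_i-z_l)}=\frac{F^{(j)}(\zeta)}{j!}.$$

**Fact A.6 (Hermite polynomials and quadrature).** Let $Z\sim N(0,1)$, and let $h_m$ be the Hermite polynomials that are orthonormal for its law.

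1. (Cramér) $|h_m(u)|\le1.09\,e^{u^2/4}$.
2. (Mehler) Let $U$ be finitely supported and independent of $Z$, and let $0\le a<1$. The $\chi^2$-divergence of $aU+\sqrt{1-a^2}Z$ from $N(0,1)$ is $\sum_{m\ge1}a^{2m}(\mathbb Eh_m(U))^2$.
3. (Gauss) There is a variable $U$ with $q$ values such that $\mathbb EU^m=\mathbb EZ^m$ for $m<2q$, and $\mathbb EU^{2j}\le\mathbb EZ^{2j}$ for all $j$.

## B Proofs for Section 3

In all lower bounds, $p\equiv1/2$ and $\eta=1/2-r$ for a scalar function $r$ with $|r|\le1/2$. Only one bucket is used, so we drop the index $v$. The two models in each construction share $\eta$, so Fact A.1 applies. One-dimensional constructions extend to $\mathbb R^d$ by appending independent standard Gaussian coordinates.

### B.1 Proposition 3.1

Let $f_0=(\phi_a+\phi_{-a})/2$ with $a>0$. Let $t$ be the median of $|x|$ under $f_0$, and take $r(x)=\frac12\operatorname{sign}(|x|-t)$. The cells of $f_0$ are the two half-lines, and $rf_0$ integrates to zero on each. Thus $\mathbf{DCE}_{f_0}(p)=0$.

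Let $f_1$ have the same means, with weight ratio $w_a/w_{-a}=e^{-2at}$. Its cells meet at $t$, so $\mathbf{DCE}_{f_1}(p)\ge\frac12\Pr_{f_1}(x>t)$.

As $a\to0$, both densities converge to $\phi$ in $L^1$, and $t\to\Phi^{-1}(3/4)$. The lower bound on $\mathbf{DCE}_{f_1}(p)$ therefore tends to $1/8$, while $H^2(f_0,f_1)\to0$. Fact A.1 rules out every finite sample size. ∎

### B.2 Proposition 3.2

Take $r(x)=\frac12\operatorname{sign}(x)$. Then $R(\mu)=\Phi(\mu)-1/2$, and $|\mu|/5\le|R(\mu)|\le|\mu|/2$ for $|\mu|\le1$. For any finitely supported signed measure $\nu$ on $\mathbb R$,
$$\int\frac{(\nu*\phi)^2}{\phi}=\iint e^{st}\,d\nu(s)\,d\nu(t)=\sum_{m\ge0}\frac{(\int s^m\,d\nu)^2}{m!}.\tag{2}$$

**Step 1: Zero tolerance.** Let $a=10\varepsilon$, $f_0=\phi$ and $f_1=(\phi_a+\phi_{-a})/2$. The error is $0$ under $f_0$ and at least $\varepsilon$ under $f_1$. By (2), $H^2(f_0,f_1)\le\cosh(a^2)-1\le a^4$. This proves the first claim. It also proves the second whenever $\tau\le C_k\varepsilon^2$, for any fixed $C_k$.

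**Step 2: Positive tolerance.** In this step, $\asymp$ hides constants depending on $k$. For $0<2a\le A\le1/(2k)$, take the $2k$ nodes
$$(z_1,\dots,z_{2k})=(-a,\ 0,\ a,\ A,\ 2A,\ \dots,\ (2k-3)A),$$
which all lie in $[-1,1]$. The coefficients $\gamma_i=1/\prod_{j\ne i}(z_i-z_j)$ alternate in sign, and they sum to zero by Fact A.5. Distances among the first three nodes are $a$ or $2a$, and all other distances lie in $[A/2,2kA]$. Therefore
$$|\gamma_i|\asymp a^{-2}A^{-(2k-3)}\quad(i\le3),\qquad|\gamma_i|\asymp A^{-(2k-1)}\quad(i\ge4).$$

Let $\Gamma=\frac12\sum_i|\gamma_i|\asymp a^{-2}A^{-(2k-3)}$. Let $f_0$ have means $z_i$ and weights $|\gamma_i|/\Gamma$ for even $i$, and define $f_1$ in the same way for odd $i$. Each has $k$ components. The first three nodes have weights $\asymp1$, and the others have weights $\asymp a^2/A^2$. Since $R(0)=0$,
$$\mathbf{LCE}_{f_0}(p)\le C_ka^2/A,\qquad\mathbf{LCE}_{f_1}(p)\ge c_ka .$$

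By Fact A.5, $|\sum_i\gamma_iz_i^m|\le\binom m{2k-1}\le2^m$ for all $m$. The component at zero gives $f_0\ge c_k\phi$. Hence (2) yields
$$H^2(f_0,f_1)\le C_k\Gamma^{-2}\sum_m\frac{4^m}{m!}\le C_k\,a^4A^{4k-6}.$$

Choose $a=C'\varepsilon$ and $A=C''\varepsilon^2/\tau$, with constants depending on $k$, so that the two errors are at most $\tau$ and at least $\varepsilon$. The constraints on $A$ hold for $2kC''\varepsilon^2\le\tau\le C''\varepsilon/(2C')$. In this range, Fact A.1 gives
$$n_{d,k}(\tau,\varepsilon)\ge c_k\,\varepsilon^{-4}(\tau/\varepsilon^2)^{4k-6}.$$
Step 1 covers smaller $\tau$. ∎

### B.3 Proposition 3.3

An invertible linear change of coordinates makes both matrices diagonal, say $\Sigma_i=\operatorname{diag}(\sigma_{i1}^2,\dots,\sigma_{id}^2)$. After rescaling and relabeling, we may assume that $\max_i\sigma_{ij}=1$ for every $j$ and that $\sigma_{11}<\sigma_{01}=1$. Put $a_{ij}=(1-\sigma_{ij}^2)^{1/2}$ and $a=\max_{i,j}a_{ij}<1$.

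Let $U_1,\dots,U_d$ be independent copies of the variable $U$ in Fact A.6(3), and let $Z_1,\dots,Z_d$ be independent standard normals. Define $f_i$ as the law of $(a_{ij}U_j+\sigma_{ij}Z_j)_{j\le d}$. It is a mixture of at most $q^d$ Gaussians with covariance $\Sigma_i$.

By Fact A.6, $\mathbb Eh_m(U)=0$ for $1\le m<2q$. For all $m$, we have $|\mathbb Eh_m(U)|\le1.09\,\mathbb Ee^{Z^2/4}<2$. Each coordinate therefore has $\chi^2$-divergence at most $4a^{4q}/(1-a^2)$ from $N(0,1)$. Subadditivity and the triangle inequality for $H$ give
$$H^2(f_0,f_1)\le\frac{16d\,a^{4q}}{1-a^2}.$$

Take $r(x)=\frac12\operatorname{sign}(x_1)$. Every mean of $f_0$ has first coordinate zero, so its error is zero. Since $\mathbb EU^2=1$ and $\mathbb EU^4\le3$, the Paley–Zygmund inequality gives $\Pr(|U|\ge1/2)\ge3/16$. Thus $f_1$ has a component with weight at least $3/(16k)$ and absolute bias at least $\Phi(a_{11}/2)-1/2>0$. Its error is at least $c/k$, and Fact A.1 finishes the proof. ∎

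## C Supplemental material for Section 4

**Proposition C.1.** *For $k\ge2$, $\varepsilon\le c$ and $\ell=\log(1/\varepsilon)$,*
$$n_{d,k}(0,\varepsilon)\ge c\,\ell^{-19}\varepsilon^{-8+80\ell/k}.$$

The construction uses a residual of frequency $\omega$, whose bias has amplitude about $e^{-\omega^2/2}\approx\varepsilon$. Moving subgroup means from the zeros of this wave to its extremes changes the mixing measure mainly at frequency $2\omega$. Gaussian noise damps that frequency by $e^{-2\omega^2}\approx\varepsilon^4$, so detecting the change takes about $\varepsilon^{-8}$ samples.

*Proof.* If $k<10\ell$, the claim follows from Proposition 3.2. Assume $k\ge10\ell$.

**Step 1: Construction.** Let $N$ be the largest even integer that is at most $\min\{(k-1)/2,\ \ell^2\}$. Define $\omega>0$ by $e^{-\omega^2/2}=2N\varepsilon$, and let $h=\pi/(2\omega)$. For $\varepsilon$ below an absolute constant,
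$$\omega\ge2,\qquad h\le1,\qquad N\ge\min\{2k/5,\ \ell^2/2\}\ge4\ell\ge2\omega^2 .$$

For $i\in\{0,1\}$, let $B_i$ be the law of $hJ$, where $J\sim\operatorname{Bin}(N,1/2)$ is conditioned to have parity $i$. Let $D$ be uniform on $\{jh: j\text{ even},\ -N\le j\le2N\}$. Set
$$f_i=\tfrac12(B_i+D)*\phi,\qquad r(x)=\tfrac12\sin(\omega x).$$
Each mixture has at most $2N+1\le k$ components.

The bias is $R(\mu)=\frac12e^{-\omega^2/2}\sin(\omega\mu)=N\varepsilon\sin(\omega\mu)$. It vanishes at even multiples of $h$, so $\mathbf{LCE}_{f_0}(p)=0$. At odd multiples it has magnitude $N\varepsilon$. Since $B_1$ has $N/2$ atoms, one of them has weight at least $1/N$ in $f_1$. Thus $\mathbf{LCE}_{f_1}(p)\ge\varepsilon$.

**Step 2: The $L^2$ distance.** The measure
$$\tfrac12(B_0-B_1)=\sum_j(-1)^j\binom Nj2^{-N}\delta_{jh}$$
has Fourier transform of modulus $|\sin(\xi h/2)|^N$. By Plancherel's theorem,
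$$\|f_0-f_1\|_2^2=\frac1\pi\int_0^\infty\sin^{2N}\Big(\frac{\pi\xi}{4\omega}\Big)e^{-\xi^2}\,d\xi .$$
For $\xi=2\omega(1-u)$ with $0\le u\le1$, the sine equals $\cos(\pi u/2)\le e^{-u^2}$. The integrand is then at most
$$\exp(-4\omega^2+8\omega^2u-2Nu^2)\le\exp(-4\omega^2+8\omega^4/N).$$
The integral over $\xi\ge2\omega$ is at most $e^{-4\omega^2}$. Hence
$$\|f_0-f_1\|_2^2\le\omega\exp(-4\omega^2+8\omega^4/N).$$

**Step 3: The Hellinger distance.** Every point of $I=[-Nh,2Nh]$ is within distance one of an atom of $D$, and $D$ has at most $2N$ atoms. So on $I$,
$$f_0+f_1\ge D*\phi\ge\frac{\phi(1)}{2N}\ge\frac1{10N}.$$
Both $B_i$ are supported on $[0,Nh]$, and $Nh\ge\pi\omega$. Therefore
$$\int_{I^c}|f_0-f_1|\le2e^{-N^2h^2/2}\le2e^{-4\omega^2}.$$
Combining these bounds with Fact A.1 and $\omega^2\le2\ell$ gives
$$H^2(f_0,f_1)\le10N\|f_0-f_1\|_2^2+2e^{-4\omega^2}\le12N\omega\,(2N\varepsilon)^8\,e^{32\ell^2/N}.$$
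Finally, $N\le\ell^2$ and $32\ell^2/N\le\max\{80\ell^2/k,\ 64\}$. Thus $H^2(f_0,f_1)\le C\ell^{19}\varepsilon^{8-80\ell/k}$, and Fact A.1 proves the proposition. ∎
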